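# THE TENSOR RANK OF WEIGHTED THRESHOLD TABLES

Claude

*Autonomous unpublished manuscript*

Savicky and Vomlel bounded the tensor rank of a probability table that depends on a sum by the number of values of that sum. For $m$ binary parents with arbitrary weights, this number can be $2^m$. We show that if the table changes at most $k\ge 1$ times as the sum increases, then its real rank is $O(m^3\log m\,\sqrt{k2^m})$, whatever the weights are. For every $k\le 2^m$ the bound is optimal up to a factor polynomial in $m$, even for a binary child. In particular, the largest rank of a weighted threshold function is $2^{m/2}$ up to such a factor, and a weighted majority with Gaussian weights attains it with high probability. A non-constant threshold function of binary parents with $M$ true points has rank at most $m^{O(1)}\sqrt M$. Laplace noise added to the sum preserves the bound $m^{O(1)}2^{m/2}$, whereas Gaussian noise raises the exact rank to at least $2^m/(m+1)$ for almost all weights.

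Keywords: Bayesian networks, probabilistic inference, tensor rank, threshold functions

AMS Subject Classification: 68T37, 15A69, 68Q17

## 1. INTRODUCTION

A conditional probability table with many parents can be used efficiently in exact inference if it is a short sum of products of one-dimensional tables. Savicky and Vomlel [16] identified the shortest length of such a sum with tensor rank. Their most general construction, *generalized addition*, treats a child $Y=f_0(\sum_i f_i(X_i))$ with integer-valued $f_i$ and uses one term for each value of the inner sum [16, Theorem 4].

That construction is efficient for small integer weights. It saves nothing when all parent configurations have different sums, as they usually do for a scoring rule, a weighted vote or a budget constraint with real coefficients. In these examples, however, $f_0$ is very simple, since it only compares the sum with a few thresholds. We determine, up to polynomial factors, how much this simplicity is worth.

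Let $X_1,\dots,X_m$, $m\ge2$, take values in finite sets $\mathcal X_i$ with $|\mathcal X_i|\ge2$. Put

$$\mathcal X=\mathcal X_1\times\dots\times\mathcal X_m,\qquad N=|\mathcal X|,\qquad d=\sum_i|\mathcal X_i|,\qquad L=\lceil d\log_2d\rceil .$$

For binary parents, $N=2^m$ and $L=O(m\log m)$. We write $I(\cdot)$ for the indicator of a condition.

**Definition 1. Rank.** A *tensor* is a function $\mathcal X\to\mathbb R$. It is a *rank-one tensor* if it has the form $\prod_i\varphi_i(x_i)$. The *rank* of a family of tensors is the least number of rank-one tensors whose linear span contains the family.

For a single tensor this is the usual real tensor rank. The rank of a table $\psi(x,y)=P(Y=y\mid x)$, viewed as a tensor in $m+1$ variables, equals the rank of the family of its slices $\psi(\cdot,y)$. An entrywise product of rank-one tensors is again a rank-one tensor.

**Definition 2. Sum table.** A function $s(x)=\sum_if_i(x_i)$ with real-valued $f_i$ is *additive*. Let $\mathcal A$ be its range. A table of the form $\psi(x,y)=h(s(x),y)$ is a *sum table*. A value $t\in\mathcal A$ is a *jump* of $\psi$ if it has a predecessor $t^-$ in $\mathcal A$ and $h(t,\cdot)\ne h(t^-,\cdot)$.

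Write $\theta_t(x)=I(s(x)\ge t)$ for the *weighted threshold function* at $t$. All slices of a sum table lie in

$$\operatorname{span}\bigl(\{1\}\cup\{\theta_t: t\text{ is a jump}\}\bigr).\tag{1}$$

**Example 1.** Let $m=2b$ binary parents be the digits of two integers $U,V\in[0,2^b)$. The function $I(U+V\ge2^b-1)$ has one jump. As a matrix indexed by $U$ and $V$ it is non-singular, so its tensor rank is at least $2^{m/2}$.

We show that no weighted threshold function is much worse than this example. More generally, let $R(m,k,q)$ be the largest rank of a sum table with $m$ binary parents, at most $k$ jumps, and $|\mathcal A|\le q$. For $1\le k\le2^m$ and $2\le q\le2^m$ we obtain

$$\tfrac14\min\bigl\{q,\sqrt{k2^m}\bigr\}\ \le\ R(m,k,q)\ \le\ \min\bigl\{q,\ O(m^3\log m)\sqrt{k2^m}\bigr\}.\tag{2}$$

The upper bound $q$ is that of [16]. It is therefore optimal up to a constant factor until $q$ reaches $\sqrt{k2^m}$. From there on, the worst-case rank grows by at most a polynomial factor.

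Section 2 explains what these bounds mean for inference and discusses earlier work. Section 3 proves (2) and treats several sums, rare events and noise. Section 4 shows that random weights are nearly the worst case.

## 2. WEIGHTED THRESHOLDS AND PROBABILISTIC INFERENCE

Suppose that a child $Y$ with table $\psi$ is attached to a model in which we can compute expectations of the form

$$\mathsf E\prod_i\varphi_i(X_i).\tag{3}$$

In a Bayesian network, one propagation in the junction tree of the model without $Y$ computes (3). A decomposition of length $r$ gives the distribution of $Y$ from $r$ such expectations, wherever the parents lie in the network. Thus a weighted threshold child of $m$ binary parents costs at most $m^{O(1)}2^{m/2}$ propagations. The same applies to models such as determinantal point processes, where (3) is a determinant and no small junction tree need exist.

Conversely, a deterministic procedure that is exact for all distributions, and sees them only through (3), needs at least $\operatorname{rank}(\psi)-1$ calls. To see this, run it on the uniform distribution. Suppose some slice of $\psi$ is outside the span of the queried tensors and the constant $1$. Then a small perturbation of the distribution changes the distribution of $Y$ and none of the answers.

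Negative entries are essential for the saving. For odd $m$, a non-negative decomposition of the majority function has at least $\binom m{(m+1)/2}$ terms. Indeed, each term is supported on a subcube of true points, and such a subcube contains at most one minimal true point.

Signed decompositions of probability tables go back to Díez and Galán [5]. The threshold and exactly-$t$ functions tested numerically in [16] have equal weights. Their ranks were later studied by Vomlel [17] and by Vomlel and Tichavský [18]. For arbitrary weights, the best previous worst-case bound that we know is $O(2^m/m)$, which holds for every tensor in $m$ binary variables [2, 4].

The quantity $2^{m/2}$ is familiar from the meet-in-the-middle algorithm for subset sum [9] and from decision diagrams of threshold functions [10]. Williams [19] sums a product of $c$ threshold functions over the cube in time $m^{O(c)}2^{m/2}$. These results do not bound tensor rank, because the functions they use on each half of the variables are not products. In fact, every tensor in $m$ binary variables has matrix rank at most $2^{m/2}$ across every split, while almost every tensor has rank at least $2^m/(m+1)$.

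Our upper bound combines the construction of [16] with ideas from complexity theory. Counting solutions modulo a number and subtracting a list of false solutions is the idea of the co-nondeterministic 3SUM algorithm of Carmosino et al. [3]. Nederlof [15] uses related hashing for subset sum. Our hash function is almost linear, as in [1]. The reduction of a threshold to exact values is a variant of that of Hansen and Podolskii [8]. The rounding in Section 3.3 is due to Dyer [7].

## 3. BOUNDS ON THE RANK

We begin with two tools for lower bounds. The first is standard.

**Lemma 1.** Split the parents into two groups and write $x=(x',x'')$. The rank of a family $\mathcal F$ is at least the dimension of the span of the functions $x''\mapsto\phi(x',x'')$, taken over all $\phi\in\mathcal F$ and all $x'$.

*Proof.* Suppose $r$ rank-one tensors span a space containing $\mathcal F$. Each listed function is a linear combination of the $r$ products of their factors in the second group. □

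The second tool passes from a family to a single tensor. Its proof is the differentiation argument behind Terracini's lemma [13].

**Lemma 2.** Let the parents be binary and let $E$ be a linear space of tensors. Then almost every $\phi\in E$ has rank at least $\operatorname{rank}(E)/(m+1)$.

*Proof.* Suppose that the set of $\phi\in E$ of rank at most $r$ has positive measure in $E$. This set is semialgebraic, so it contains an open subset of $E$. On that subset we can choose vectors $\varphi_{i,b}\in\mathbb R^2$, depending semialgebraically on $\phi$, such that

$$\phi=\sum_{b=1}^r\varphi_{1,b}\otimes\dots\otimes\varphi_{m,b}.$$

A semialgebraic map is differentiable outside a set of smaller dimension. (See [6] for these facts.) Differentiating the identity at a point of differentiability shows that every element of $E$ has the form

$$\sum_{b=1}^r\sum_{i=1}^m\varphi_{1,b}\otimes\dots\otimes\eta_{i,b}\otimes\dots\otimes\varphi_{m,b}.$$

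Here the $\varphi_{i,b}$ are fixed and $\eta_{i,b}$ occupies position $i$.

Fix $b$, and choose bases $\{e_i,e_i'\}$ of $\mathbb R^2$ with $\varphi_{i,b}\in\mathbb Re_i$. The inner sum lies in the span of $e_1\otimes\dots\otimes e_m$ and the $m$ tensors obtained by replacing one $e_i$ with $e_i'$. Hence $\operatorname{rank}(E)\le(m+1)r$. □

### 3.1. Exact values of a sum

We use the construction of [16] in the following form.

**Lemma 3.** If an additive function $v$ takes $q$ values, then the family of all functions of $v(x)$ has rank at most $q$.

*Proof.* The tensors $2^{b\,v(x)}$, $b=0,\dots,q-1$, have rank one. Their values on the $q$ level sets of $v$ form a Vandermonde matrix with distinct nodes. □

If only a few level sets are needed, we can replace the sum by one with a much smaller range and correct the errors one entry at a time. The set $\Omega$ below will be all of $\mathcal X$, with $\rho=1$, except in Section 3.3.

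**Theorem 1.** Let $s$ be additive and let $T$ be a set of $K\ge1$ real numbers. Let $\Omega\subseteq\mathcal X$ be a non-empty set whose indicator $\chi$ has rank $\rho$. Then the family consisting of $\chi$ and the tensors $\chi\cdot I(s=\tau)$, $\tau\in T$, has rank at most

$$5m\rho\sqrt{K|\Omega|}.$$

*Proof.* Put $P=\lceil2\sqrt{K|\Omega|}\,\rceil$. For a real number $\alpha$ define

$$v(x)=\sum_{i=1}^m\bigl\lfloor P\,\{\alpha f_i(x_i)\}\bigr\rfloor,$$

where braces denote the fractional part. The function $v$ is additive and takes integer values in $[0,m(P-1)]$. Each rounding loses less than $1$, so

$$P\alpha s(x)-v(x)\in[0,m)+P\mathbb Z.\tag{4}$$

For $\tau\in T$ let

$$H_\tau(x)=I\bigl(P\alpha\tau-v(x)\in[0,m)+P\mathbb Z\bigr).$$

This is a function of $v(x)$. By (4), it equals $1$ whenever $s(x)=\tau$. Call $(x,\tau)\in\Omega\times T$ a *false pair* if $H_\tau(x)=1$ and $s(x)\ne\tau$. For a false pair, (4) shows that $\alpha(s(x)-\tau)$ is within $m/P$ of an integer.

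Let $\gamma>0$ be a lower bound on all non-zero values of $|s(x)-\tau|$, and choose $\alpha$ uniformly from $[0,1/\gamma]$. If $s(x)\ne\tau$, then $\alpha|s(x)-\tau|$ is uniform on an interval $[0,\lambda]$ with $\lambda\ge1$. It is within $m/P$ of an integer with probability at most

$$\frac{2m}P\cdot\frac{\lceil\lambda\rceil}{\lambda}\le\frac{4m}P.$$

We can therefore fix $\alpha$ with at most $4mK|\Omega|/P\le2m\sqrt{K|\Omega|}$ false pairs.

For every $\tau\in T$ we have the exact identity

$$\chi(x)I(s(x)=\tau)=\chi(x)H_\tau(x)-\sum_{z:\ (z,\tau)\text{ false}}\ \prod_{i=1}^m I(x_i=z_i).$$

By Lemma 3, the products of $\chi$ with all functions of $v$ lie in the span of $\rho\,(m(P-1)+1)$ rank-one tensors. These products include $\chi$ and every $\chi H_\tau$. Each false pair needs one more rank-one tensor. The total is at most

$$\rho\bigl(2m\sqrt{K|\Omega|}+1\bigr)+2m\sqrt{K|\Omega|}\le5m\rho\sqrt{K|\Omega|}.\qquad\square$$

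In particular, every function $I(\sum_iw_ix_i=\tau)$ of $m$ binary variables has rank at most $5m\,2^{m/2}$.

### 3.2. Thresholds

First we remove the dependence on the size of the weights, by the classical argument of Muroga, Toda and Takasu [14].

**Lemma 4.** For every additive $s$ there is an additive $g=\sum_ig_i$, with non-negative integer-valued $g_i$ and $g<2^L$, such that for all $x,z\in\mathcal X$ we have $g(x)\ge g(z)$ if and only if $s(x)\ge s(z)$.

*Proof.* Treat the $d$ values $g_i(x_i)$ as non-negative real unknowns. Require $g(x)-g(z)\ge1$ when $s(x)>s(z)$, and $g(x)-g(z)=0$ when $s(x)=s(z)$. Shifting and scaling the $f_i$ gives a solution. The solution set lies in the non-negative orthant, so it has a vertex.

All coefficients and right-hand sides belong to $\{0,\pm1\}$. By Cramer's rule, a positive integer multiple of the vertex has integer coordinates of size at most $d!$. This multiple is again a solution, and it satisfies $g\le m\cdot d!<d^d\le2^L$. □

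**Lemma 5.** For every additive $s$ there are additive functions $u_0,\dots,u_{L-1}$ with the following property. For each $t\in\mathcal A$ there are sets $T_{j,t}$, each of at most $(m+1)^2$ numbers, such that

$$\theta_t-1\in\operatorname{span}\{I(u_j=\tau):\ 0\le j<L,\ \tau\in T_{j,t}\}.$$

*Proof.* By Lemma 4, we may assume that the $f_i$ take non-negative integer values and that $s<2^L$. Define

$$s_j(x)=\sum_i\lfloor f_i(x_i)/2^j\rfloor,\qquad e_j=s_j-2s_{j+1},\qquad u_j=(m+1)s_{j+1}+e_j.$$

These functions are additive. The value $e_j(x)$ is a sum of $m$ binary digits, so $0\le e_j\le m$. Consequently $u_j(x)$ determines both $s_{j+1}(x)$ and $s_j(x)$.

Put $\Delta_j=s_j-\lfloor t/2^j\rfloor$. Then $\Delta_0=s-t$ and $\Delta_L=0$, which gives

$$\theta_t-1=\sum_{j=0}^{L-1}\bigl(I(\Delta_j\ge0)-I(\Delta_{j+1}\ge0)\bigr).$$

The $j$th summand is a function of $u_j(x)$. Since $-1\le\Delta_j-2\Delta_{j+1}\le m$, it vanishes unless $-m/2\le\Delta_{j+1}\le0$. This leaves at most $m+1$ values of $s_{j+1}$, and hence at most $(m+1)^2$ values of $u_j$. □

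**Theorem 2.** A sum table with at most $k\ge1$ jumps has rank at most

$$5m(m+1)L\sqrt{kN}.$$

*Proof.* For each $j$, apply Theorem 1 to $u_j$ with $\Omega=\mathcal X$, taking for $T$ a set of $k(m+1)^2$ numbers that contains $T_{j,t}$ for every jump $t$. This gives at most $5m(m+1)\sqrt{kN}$ rank-one tensors. By Lemma 5, the span of the $L$ collections contains the space (1). □

Theorem 2 and Lemma 3 give the upper bound in (2). If several children compare different sums of the same parents with thresholds, the factor $\sqrt N$ is paid only once.

**Corollary 1.** Suppose a table depends on $x$ only through $c$ weighted threshold functions, each with its own weights. Then its rank is at most $5m\,((m+1)(L+1))^c\sqrt N$. For binary parents and $c=o(m/\log m)$, this is $2^{m/2+o(m)}$.

*Proof.* The slices lie in the span of the products of subsets of the $c$ threshold functions. Expand each factor by Lemma 5. Regard the constant $1$, also for absent factors, as the level indicator $I(u_L=0)$ of the additive function $u_L=0$.

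There are $(L+1)^c$ ways to select one function $u_j$ for each threshold. For each selection we need the indicators of at most $(m+1)^{2c}$ joint values of the selected functions. A generic real linear combination of these functions is additive and distinguishes all their joint values. Apply Theorem 1 to it. □

**Remark.** For binary parents, one threshold and integer weights, the decomposition can be found with $2^{m/2}$ times a polynomial in the input length arithmetic operations, in expectation. Use the bit length of the input in place of $L$, and split $x=(x',x'')$ into halves. To list the false pairs for $u_j$, sort the $x''$ by their partial sum of $v$ modulo $P$, and then by their partial sum of $u_j$. For given $x'$ and $\tau$, the false partners lie in at most $m$ residue classes and occupy two contiguous ranges in each. The Vandermonde systems are solved with a nearly linear number of operations [11]. This count assumes exact arithmetic at unit cost.

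### 3.3. Rare events

The number $N$ can be replaced by the number of configurations below the last jump.

**Theorem 3.** Suppose a sum table has $k\ge1$ jumps, the largest being $t^*$. Let $M$ be the number of configurations with $s(x)<t^*$. Then the rank of the table is at most $d^{O(1)}\sqrt{kM}$.

*Proof.* Shift each $f_i$ so that its minimum is $0$. Then $t^*>0$. Let

$$\Omega=\Bigl\{x:\ \sum_i\lfloor m^2f_i(x_i)/t^*\rfloor\le m^2\Bigr\},$$

and let $\chi$ be its indicator. The set $\Omega$ contains every $x$ with $s(x)<t^*$. Truncating each summand at $m^2+1$ does not change $\Omega$, so Lemma 3 gives $\operatorname{rank}(\chi)\le m^3+m+1$.

Every $x\in\Omega$ satisfies $s(x)<t^*(1+1/m)$. If also $s(x)\ge t^*$, then some $f_i(x_i)$ is at least $t^*/m$. Changing $x_i$ to a zero of $f_i$ brings the sum below $t^*$. Thus each point of $\Omega$ differs in at most one coordinate from one of the $M$ configurations, and $|\Omega|\le dM$.

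For every jump $t$ we have $\theta_t-1=\chi\cdot(\theta_t-1)$. Multiply the expansion of Lemma 5 by $\chi$, apply Theorem 1 for each $j$, and add one term for the constant in (1). The rank is at most

$$1+5m(m+1)L(m^3+m+1)\sqrt{kdM}.\qquad\square$$

Applying the theorem to $s$ and to $-s$, we see that a non-constant threshold function of binary parents has rank at most $m^{O(1)}\sqrt M$, where $M$ is the smaller of its numbers of true and false points. The square root is optimal. In Example 1, add any number of parents of weight $2^b$. The function still has fewer than $4^b$ false points and rank at least $2^b$.

### 3.4. Optimality

**Theorem 4.** Let $1\le k\le2^m$ and $2\le q\le2^m$, and put $r=\frac14\min\{q,\sqrt{k2^m}\}$. Among the sum tables with $m$ binary parents, non-negative integer weights, at most $k$ jumps and $|\mathcal A|\le q$, there are

(i) a deterministic table of rank at least $r$;

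(ii) a table of rank at least $r/(m+1)$ in which $Y$ is binary and $P(Y=1\mid x)$ is a non-decreasing function of $s(x)$.

*Proof.* Put

$$\kappa_0=\lfloor\log_2k\rfloor,\qquad b=\min\Bigl\{\lfloor\log_2q\rfloor-1,\ \Bigl\lfloor\frac{m+\kappa_0}2\Bigr\rfloor\Bigr\},\qquad\kappa=\min\{\kappa_0,b\}.$$

Then $2^b\ge r$ and $2b-\kappa\le m$. Let $b-\kappa$ parents be the binary digits of an integer $U$, and let $b$ other parents be the digits of an integer $V$. Set $s=U+V$, so that $|\mathcal A|<2^{b+1}\le q$. Take the thresholds

$$t_j=j\,2^{b-\kappa}-1,\qquad j=1,\dots,2^\kappa.$$

As $j$ and $U$ vary, $t_j-U$ runs through $0,\dots,2^b-1$. The corresponding functions $I(V\ge t_j-U)$ are linearly independent. By Lemma 1, the family $\{\theta_{t_j}\}$ has rank at least $2^b$.

For (i), let $Y$ be the number of $j$ with $s(x)\ge t_j$. Then $\theta_{t_j}=\sum_{y\ge j}\psi(\cdot,y)$, so $\operatorname{rank}(\psi)\ge2^b$.

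For (ii), let $P(Y=1\mid x)=\sum_jc_j\theta_{t_j}(x)$, where $c_j>0$ and $\sum_jc_j<1$. By Lemma 2, this slice has rank at least $2^b/(m+1)$ for almost every such choice of the $c_j$. □

Part (i) completes the proof of (2). Note that every matrix obtained by splitting the variables of the table in (ii) has rank at most $2^{(m+1)/2}$. For $q=2^m$ and $k$ much larger than $m^2$, the tensor rank of that table exceeds all these matrix ranks.

### 3.5. Noise

Independent noise on the parents does not increase the rank [16, Theorem 6], so our upper bounds also hold for noisy parents. The effect of noise added to the sum depends on its distribution.

**Theorem 5.** Let the parents be binary, let $s(x)=w_0+\sum_iw_ix_i$, and let $Y=I(s(X)+\varepsilon\ge0)$, where $\varepsilon$ is independent of the parents.

(i) If $\varepsilon$ has the standard Laplace distribution, then for all weights the table of $Y$ has rank at most $15m(m+1)L\,2^{m/2}$.

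(ii) If $\varepsilon$ is standard Gaussian, then for almost all $(w_0,\dots,w_m)$ the table has rank at least $2^m/(m+1)$.

*Proof.* (i) With $\theta=I(s\ge0)$ we have

$$P(Y=1\mid x)=\theta-\tfrac12\theta e^{-s}+\tfrac12(1-\theta)e^{s}.$$

The tensors $e^{s}$ and $e^{-s}$ have rank one. Take the rank-one tensors that Theorem 2 gives for $\{1,\theta\}$, and multiply each of them by $1$, $e^s$ and $e^{-s}$.

(ii) Now $P(Y=1\mid x)=\Phi(s(x))$, where $\Phi$ is the Gaussian distribution function. We first show that the entire functions $\Phi(cz)$, $c=1,\dots,N$, are algebraically independent.

We use the theorem of Ostrowski and Kolchin [12] in the following form. Let $F\supseteq\mathbb C$ be a field of meromorphic functions closed under differentiation. If meromorphic functions with derivatives in $F$ are algebraically dependent over $F$, then some non-trivial linear combination of them with constant coefficients lies in $F$.

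Take $F=\mathbb C(z,G)$ with $G=e^{-z^2/2}$, which is transcendental over $\mathbb C(z)$. The derivative of $\Phi(cz)$ is $c\,G^{c^2}/\sqrt{2\pi}$. Suppose that $\sum_c\lambda_c\Phi(cz)\in F$. Expand this element as a formal Laurent series $\sum_n a_n(z)G^n$ with rational coefficients $a_n(z)$. Differentiating and comparing the coefficients of $G^{c^2}$ gives

$$a'-c^2za=\frac{\lambda_cc}{\sqrt{2\pi}},\qquad\text{where }a=a_{c^2}.$$

A pole of $a$ would give a pole on the left, so $a$ is a polynomial. If $a\ne0$, the left side has positive degree. Hence $a=0$ and $\lambda_c=0$ for every $c$, which proves the independence.

The tensors of rank at most $r$ form a semialgebraic set of dimension at most $r(m+1)$. If $r(m+1)<N$, some non-zero polynomial $Q$ in the $N$ entries vanishes on this set. Consider the real analytic function

$$w\mapsto Q\bigl((\Phi(s(x)))_{x\in\mathcal X}\bigr).$$

On the line $w_0=z$, $w_i=2^{i-1}z$, the entries are exactly $\Phi(z),\Phi(2z),\dots,\Phi(Nz)$. The function is therefore not identically zero, and its zero set has measure zero. □

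## 4. RANDOM WEIGHTS

The weights in Theorem 4 are special. We now show that random weights are nearly as hard. The case $k=1$ below is a weighted majority vote.

**Theorem 6.** Let the parents be binary, and let $s(x)=\sum_iw_i(2x_i-1)$ with independent standard Gaussian weights. Let $1\le k\le2^m$ and $t_j=(j-1)/k$ for $j=1,\dots,k$. Let $Y$ be the number of $j$ with $s(x)\ge t_j$. With probability tending to $1$ as $m\to\infty$, uniformly in $k$, the table of $Y$ has rank at least $\sqrt{k2^m}/(4m)$.

*Proof.* Put

$$\kappa=\lfloor\log_2k\rfloor,\qquad b=\lceil(m+\kappa)/2\rceil,\qquad n=2^b,\qquad\delta=\frac1{n\sqrt m}.$$

Write $x=(x',x'')$, where $x''$ consists of $b$ parents, and split $s=s'+s''$ accordingly. Call the pairs $(x',j)$ *rows* and the configurations $x''$ *columns*. There are $n$ columns and at most $2n$ rows. Also $k/2<n\le\sqrt{2kN}$. For $m\ge4$ the intervals $[t_j,t_j+\delta)$ are therefore disjoint subsets of $[0,1]$.

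Call $(x,j)$ a *hit* if $s(x)\in[t_j,t_j+\delta)$, and let $H$ be the number of hits. Each $s(x)$ is a centred Gaussian of variance $m$, so

$$\mu:=\mathsf EH=(1+o(1))\frac{kN\delta}{\sqrt{2\pi m}}\ \ge\ (1+o(1))\frac{\sqrt{kN}}{2\sqrt\pi\,m}.\tag{5}$$

Consider distinct pairs $(x,j)$ and $(z,l)$, and let $h$ be the Hamming distance between $x$ and $z$. If $h=0$, they cannot both be hits. If $h=m$, then $s(z)=-s(x)$, and they are both hits with probability zero. Otherwise the covariance matrix of $(s(x),s(z))$ has determinant $4h(m-h)$. Bounding the joint density by its maximum gives

$$\Pr(\text{both are hits})\le\frac{\delta^2}{4\pi\sqrt{h(m-h)}}.\tag{6}$$

It follows that

$$\mathsf E\,H(H-1)\le k^2N\sum_{h=1}^{m-1}\binom mh\frac{\delta^2}{4\pi\sqrt{h(m-h)}}=(1+o(1))\frac{k^2N^2\delta^2}{2\pi m}=(1+o(1))\mu^2.$$

Here the terms with $|h-m/2|>m^{2/3}$ are negligible by the binomial tail bound. Since $\mu\to\infty$, Chebyshev's inequality gives $H=(1+o(1))\mu$ with probability tending to $1$.

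Call a hit *isolated* if no other hit shares its row or its column. Each of the $kN$ pairs $(x,j)$ shares a row or a column with at most $3n$ others. By (6), the expected number of non-isolated hits is at most

$$\frac{3nkN\delta^2}{4\pi\sqrt{m-1}}=O(n\delta\mu)=o(\mu).$$

By Markov's inequality, there are $(1-o(1))\mu$ isolated hits with probability tending to $1$.

To an isolated hit $(x,j)$ assign the function

$$z''\mapsto\theta_{t_j}(x',z'')=I\bigl(s''(z'')\ge t_j-s'(x')\bigr).$$

No other hit shares the row, so $x''$ is the unique point of the support of this function at which $s''$ is smallest. Different isolated hits have different columns, and hence their functions have different supports. These supports are non-empty and nested, so the functions are linearly independent.

Each $\theta_{t_j}$ is a sum of slices of the table. Lemma 1 now bounds the rank below by $(1-o(1))\mu$. The theorem follows from (5), because $2\sqrt\pi<4$. □

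## 5. CONCLUSIONS

For binary parents, the worst-case rank of generalized addition is $\min\{|\mathcal A|,\sqrt{k2^m}\}$ up to a polynomial factor, where $k$ is the number of jumps. For a weighted threshold this halves the exponent of the general bound, and both explicit and random weights show that the exponent cannot be lowered further.

The polynomial factors have not been optimized, and the results concern exact arithmetic rather than numerical stability. Theorem 5 leaves open the exact rank under logistic noise, which is the case of sigmoid belief networks. The proof for Gaussian noise does not extend to it, because the entries of a logistic table are rational functions of only $m+1$ parameters.
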